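# Beyond Quadratic Losses, Exact Continuous Replay Cannot Drop One Example (d ≥ 3)

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial loss has an exact learning state of fixed dimension that varies continuously with the data. By Carathéodory's theorem it also has an exact replay buffer of fixed size. We ask whether the buffer can vary continuously, allowing synthetic examples and arbitrary nonnegative weights. For smooth convex residual losses with $d\ge3$ unrestricted real features, $d+1$ examples suffice when the loss is a polynomial of degree at most two. For every other such loss, histories of length $N$ require a buffer of size exactly $N$. For even power losses of degree at least four, continuity forces the buffer to retain every feature direction at every noiseless history. The obstruction is quantitative. For convex polynomial losses of degree at least four, $d\ge3$, and bounded data and buffer examples, the best $L$-Lipschitz buffer of any sufficiently large fixed size $K<N$ has worst-case gradient error $\Theta(L^{-2})$. We also determine when Tchakaloff's cubature theorem has a continuous form: point sets admit continuous positive moment-preserving compression of bounded size exactly when the dimension is one or the degree is at most three.

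## 1 Can a finite learning state be kept as examples?

A learner can remember its past as statistics or as examples. Statistics require an update rule designed for the loss. Examples can be handed back to the original training procedure, which is the appeal of replay buffers, coresets and distilled datasets.

Jenkinson Alvarez (2026) determined when statistics suffice. For smooth convex residual losses, a continuous state of fixed dimension supports exact continued learning if and only if the loss is polynomial. That paper counts replay as another carrier of the same evidence. For ridge regression the two forms are interchangeable, since the rows of a square root of the Gram matrix form a small dataset with the same evidence.

We ask: *for which losses can the exact continuous state itself be a smaller dataset?* Dimension counting suggests every polynomial loss. In fact the boundary lies at degree two, and beyond it not even $N-1$ examples suffice. The cause is positivity. Fourth moments can certify that all examples lie on a quadric, and a continuous buffer must be prepared for every quadric that passes close to the data.

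## 2 Replay: only quadratic losses compress continuously

Let $\rho$ be $C^\infty$, convex and nonconstant, and let $R$ be fixed, smooth and strongly convex. A *buffer of size $K$* is a measure $\nu=\sum_{k=1}^K t_k\delta_{(x_k,y_k)}$ on $\mathbb R^d\times\mathbb R$ with $t_k\ge0$. Its objective and gradient profile are
$$
F_\nu(w)=R(w)+\int\rho(x^\top w-y)\,d\nu,\qquad G_\nu(w)=\int x\,\rho'(x^\top w-y)\,d\nu .
$$
A history $h$ of $N$ observations is treated as a buffer with unit weights.

A buffer is *exact for $h$* if the two give the same optimum after every single additional observation. This is equivalent to $G_\nu=G_h$, by the steering argument of Jenkinson Alvarez (2026, Theorem 2). Choose $t_0$ with $\rho'(t_0)\ne0$. Appending $x=-\nabla F_h(w)/\rho'(t_0)$ and $y=x^\top w-t_0$ to $h$ makes $w$ optimal, so exactness gives $\nabla F_\nu(w)=\nabla F_h(w)$ for every $w$. The converse is immediate.

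A *replay rule* assigns a buffer $\nu_h$ to each ordered history of length $N$. It may inspect the whole history and invent examples. It is *continuous* if $h\mapsto\int\varphi\,d\nu_h$ is continuous for every compactly supported continuous $\varphi$. Continuity of the stored numbers implies this, but examples may also exchange places, merge, or appear with vanishing weight. Let $K(N)$ be the least buffer size of an exact continuous rule.

**Theorem 1 (Continuous replay dichotomy).** *Let $d\ge3$. If $\rho$ is a polynomial of degree at most two, then $K(N)\le d+1$. For every other $\rho$,*
$$K(N)=N\qquad\text{for all }N\ge1.$$

Write $r_D(d)=\binom{d+D}{D}-1$. The first numerical column below is due to Jenkinson Alvarez (2026, Theorem 3).

| Loss, $d\ge3$ | Continuous coordinates | Examples, any exact rule | Examples, continuous exact rule |
|---|---|---|---|
| Quadratic | $r_2(d)$ | at most $d+1$ | at most $d+1$ |
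| Polynomial, degree $D\ge4$ | $r_D(d)$ | at most $r_D(d)$ | $N$ |
| Nonpolynomial | unbounded | $N$ | $N$ |

The bound of $r_D(d)$ examples is Carathéodory's theorem for cones, applied in the space of gradient profiles. Keeping the history always gives $K(N)\le N$. The first and last rows are elementary.

**Quadratic losses have a square root.** Let $\rho(t)=a(t-b)^2+c$, and let $Z$ have rows $(x_i^\top,y_i+b)$. The profile depends only on $Z^\top Z$. The $d+1$ rows of $(Z^\top Z)^{1/2}$, with $b$ subtracted from their labels, form an exact continuous buffer. For affine $\rho$, the single example $(\sum_i x_i,0)$ suffices.

**Nonpolynomial losses fail even without continuity.** Take $N$ pairwise nonparallel nonzero features, and suppose an exact buffer has fewer than $N$ examples. Some feature, say $x_1$, is then parallel to no nonzero buffer feature. For each other nonzero feature $x'$ of the history or the buffer, choose $v\perp x'$ with $v^\top x_1\neq0$. Differentiate the constant function $F_h-F_\nu$ along all these directions and once along $x_1$. The only surviving term is a nonzero multiple of a derivative $\rho^{(k)}(x_1^\top w-y_1)$. Hence $\rho$ is a polynomial.

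A convex polynomial of degree above two has even degree $D\ge4$. The next section treats this remaining case.

## 3 Nearby hyperbolas expose every past feature

Given coordinates $u\in\mathbb R^n$ of an observation, define the *direction measure*
$$
\sigma(\nu)=\sum_{k:\,u_k\ne0}t_k\|u_k\|^D\,\delta_{[u_k]},
$$
where $[u]$ is the line spanned by $u$. It has no more atoms than $\nu$.

**Theorem 2 (Rigidity at a single history).** *Let an exact rule be continuous at $h$. Then $\sigma(\nu_h)=\sigma(h)$ in each of the following cases.*

*(a) $\rho(t)=t^D$ with $D\ge4$ even, $d\ge2$, and $h$ is noiseless: $y_i=x_i^\top w_0$ for some $w_0$. Here $u=x$, and continuity in the labels alone suffices.*

*(b) $\rho$ is any convex polynomial of degree $D\ge4$, $d\ge3$, and in some linear coordinates $x=(u,z)\in\mathbb R^{d-1}\times\mathbb R$ every feature of $h$ has $z=0$ or $u=0$.*

Applying (b) to $N$ pairwise nonparallel features with $z=0$ completes Theorem 1. Neither case requires an ill-conditioned design. In (a) the features are arbitrary, and in (b) examples on the $z$-axis supply the last direction.

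**A concrete zero-label example.** Take $\rho(t)=t^4$, features $(1,s_i)$ and zero labels. The evidence consists of the five sums $\sum_i s_i^j$, $0\le j\le4$, so a three-node Gaussian quadrature is an exact buffer.

Now change the labels to $\delta/(s_i-a)$. The history lies on the quadric $y(x_2-ax_1)=\delta x_1^2$. The square of this equation is part of the evidence, so the buffer must lie on the same quadric. Matching the moment $x_1^3y$ then forces its features and weights to reproduce $\sum_i1/(s_i-a)$.

For each $a$ this is one more constraint, and a small buffer can meet it. But the constraint does not fade as $\delta\to0$, and the limiting buffer cannot depend on $a$. It must reproduce the entire rational function, whose poles are the data.

**Lemma 3.** *Let observations carry affine coordinates $u\in\mathbb R^n$ and $z\in\mathbb R$, where $n\ge2$ and $z$ can be varied with $u$ fixed. Let $D\ge4$ be even. Suppose a rule preserves the integral of every homogeneous polynomial of degree $D$ in $(u,z)$ that has degree at most two in $z$. Let $h$ satisfy $z_i=0$ whenever $u_i\neq0$, and let the rule be continuous at $h$ as a function of $(z_1,\dots,z_N)$. Then $\sigma(\nu_h)=\sigma(h)$.*

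*Proof.* Choose $a\in\mathbb R^n$ orthogonal to none of the finitely many lines charged by $\sigma(h)$ or $\sigma(\nu_h)$. For $\delta>0$, obtain $h_\delta$ by setting
$$z_i=\delta\|u_i\|^2/(a^\top u_i)\qquad\text{whenever }u_i\ne0,$$
and let $\nu_\delta$ be its buffer. The rule preserves the integrals of
$$
\|u\|^{D-4}\bigl(z\,a^\top u-\delta\|u\|^2\bigr)^2,\qquad z\|u\|^{D-2}u,\qquad z^2\|u\|^{D-2}. \tag{1}
$$
All three vanish at $u=0$. The first is nonnegative and vanishes on $h_\delta$. Hence every atom of $\nu_\delta$ with $u\ne0$ satisfies $z\,a^\top u=\delta\|u\|^2$, and in particular $a^\top u\ne0$.

Substitute this value of $z$ in the other two polynomials. With $\phi([u])=u/(a^\top u)$, we obtain
$$
\int\phi\,d\sigma(\nu_\delta)=\int\phi\,d\sigma(h),\qquad
\int\|\phi\|^2d\sigma(\nu_\delta)=\int\|\phi\|^2d\sigma(h). \tag{2}
$$

As $\delta\to0$, the measures $\|u\|^D\nu_\delta$ converge to $\|u\|^D\nu_h$ against compactly supported continuous functions. They and their limit all have mass $\sum_i\|u_i\|^D$, so the convergence is weak. The function $u/(a^\top u)$ is continuous almost everywhere for the limit. It is uniformly integrable by the second identity in (2). The first identity therefore passes to the limit:
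$$
\int\frac{u}{a^\top u}\,d\bigl(\sigma(\nu_h)-\sigma(h)\bigr)=0 .
$$

This finite sum vanishes for every $a$ outside finitely many hyperplanes. Let $a$ approach a point that lies on exactly one of them. The corresponding term is unbounded unless its coefficient is zero, while the other terms stay bounded. All coefficients are therefore zero. ∎

**The gradient profile contains the required moments.** In case (a) of Theorem 2, put $z=y-x^\top w_0$. The profile determines every nonconstant coefficient of $v\mapsto\int(u^\top v-z)^Dd\nu$. Thus it determines every moment of degree $D$ in $(u,z)$ other than $z^D$. In case (b), the leading homogeneous part of $w\mapsto\int\rho(x^\top w-y)\,d\nu$ is a fixed nonzero multiple of $\int(x^\top w)^Dd\nu$. This determines every moment of degree $D$ in $x$. Lemma 3 applies in both cases and proves Theorem 2.

## 4 A sharp stability exponent for approximate replay

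We now allow an error and ask how sensitive to the data the buffer must be.

Restrict observations to the unit ball of $\mathbb R^{d+1}$ and buffer examples to the closed ball $\Omega$ of radius two. Divide all weights by $N$, so that a buffer represents the empirical probability measure $\mu_h$. Let $\|h-h'\|$ be the root mean square distance between corresponding observations.

A rule is *$L$-stable* if
$$\Bigl|\int\varphi\,d(\nu_h-\nu_{h'})\Bigr|\le L\|h-h'\|$$
for every 1-Lipschitz $\varphi:\Omega\to[-1,1]$. Define
$$
\mathcal E_N(K,L)=\inf\ \sup_h\ \sup_{\|w\|\le1}\|G_{\nu_h}(w)-G_{\mu_h}(w)\|,
$$
with the infimum over $L$-stable rules of size $K$. Uniform profile error is the quantity that certifies continued learning in Jenkinson Alvarez (2026, Proposition 9).

**Theorem 4 (Matching law in the stability constant).** *Let $d\ge3$, and let $\rho$ be a convex polynomial of degree $D\ge4$. There are $c,C,K_0>0$, depending only on $d$ and $\rho$, such that for all $N>K\ge K_0$ and $L\ge1$,*
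$$
\frac{c}{K^6L^2}\ \le\ \mathcal E_N(K,L)\ \le\ \frac{C}{L^2}.
$$
*The lower bound holds for every $K$ with $1\le K<N$.*

At a fixed size $K\ge K_0$, small error $\varepsilon$ thus costs a stability constant of order $\varepsilon^{-1/2}$, uniformly in $N>K$. At fixed stability it requires at least $\min\{N,(c/\varepsilon L^2)^{1/6}\}$ examples.

Ridge has no such tradeoff. For $\rho(t)=t^2$, the rows of $(Z^\top Z/N)^{1/2}$ give zero error with $L=\sqrt{2d+2}$. This follows from the inequality $\||A|-|B|\|_F\le\sqrt2\|A-B\|_F$, where $|A|=(A^\top A)^{1/2}$ (Araki and Yamagami, 1981).

**A missed direction gives the lower bound.** Among $K+1$ equally spaced feature directions, one is far from every buffer direction. A hyperbola with its pole near that direction detects the omission. Stability prevents the buffer from correcting it under a perturbation of size about $1/L$. The squared quadric equation then records an error of order $1/L^2$. Appendix A gives the proof, including the dependence on $K$.

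**Relative changes in evidence give the upper bound.** Mix the data with mass $\varepsilon$ of the uniform measure on $\Omega$. Square roots of nonnegative polynomials are Lipschitz, so each of their integrals now changes at a relative rate $O(\varepsilon^{-1/2})$. Appendix B constructs a bounded buffer that is Lipschitz with respect to these relative changes.

## 5 Which moments can be compressed continuously?

Tchakaloff's theorem replaces a positive measure by boundedly many weighted points with the same moments. Let $K_{n,D}(N)$ be the least size of a continuous rule that does this for empirical measures of $N$ points in $\mathbb R^n$, preserving all moments of degree at most $D$. Continuity and nonnegative weights are as in Section 2.

**Theorem 5 (Continuous Tchakaloff classification).** *For every $N\ge1$,*
$$
\begin{aligned}
K_{n,D}(N)&\le\lfloor D/2\rfloor+1&&\text{if }n=1,\\
K_{n,D}(N)&\le4n^2+2n&&\text{if }D\le3,\\
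K_{n,D}(N)&=N&&\text{if }n\ge2\text{ and }D\ge4.
\end{aligned}
$$

**Two dimensions and fourth moments force rigidity.** For $\xi\in\mathbb R^n$, put $u=(1,\xi_1)$ and $z=\xi_2$. Homogeneous quartics in $(u,z)$ have degree at most four in $\xi$. Lemma 3, applied to $N$ distinct points on the first axis, gives the last line.

**Gaussian quadrature is continuous on the line.** Let $k=\lfloor D/2\rfloor+1$. Use the $k$-node Gaussian rule, or the empirical measure itself if it has fewer than $k$ atoms. The nodes lie in the convex hull of the data, and moments through degree $2k-1$ agree. By the Vandermonde determinant, only one measure with at most $k$ atoms has those moments. Along a convergent sequence of data, every weak limit point of the rules is therefore the rule of the limit.

**Third moments can be adjusted directly.** Appendix C adds small displacements to a square-root rule. The displacements are chosen so that they remain continuous when the covariance loses rank.

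**Polynomial attention inherits the obstruction.** Let $\kappa(q,k)=\sum_{j\le D}(q^\top k)^j/j!$ with $D\ge4$ even, key dimension at least two, and queries in an open set. This kernel is strictly positive and has finite rank. One-token responses identify the normalizer $\int\kappa(q,k)\,d\nu$ (Jenkinson Alvarez, 2026, Proposition 7), and hence all key moments through degree $D$. By the same application of Lemma 3, an exact continuous cache of positively weighted synthetic tokens needs $N$ entries.

## 6 Relationship to coresets, selections and distillation

**Exact compression without continuity is classical.** The cubature bound is due to Tchakaloff (1957). Recombination and accurate coresets implement Carathéodory reduction efficiently (Litterer and Lyons, 2012; Maalouf et al., 2019). Bělík et al. (2025) prove stability of one pruning procedure under an admissible class of total-variation perturbations. Theorem 5 concerns all rules, including those that move the nodes. For $n\ge2$ and $D\ge4$, none that shortens every input is globally continuous in the node positions.

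**Discontinuous representations have precedents.** Whether representing measures can follow a moving barycenter is studied in the theory of stable convex sets (Papadopoulou, 1977). The closest analogue we know is on the dual side. Delzell (1982) gave continuous sum-of-squares representations of nonnegative quadratic forms and showed that continuity fails for quartics. In those problems the representation depends only on the barycenter or the form. A replay rule also receives a representation, the history, so a continuous choice always exists. Our result is that it cannot be shortened.

**Distillation has other known obstructions.** Dataset distillation synthesizes small training sets (Wang et al., 2018). Izzo and Zou (2023) study the sizes needed for exact distillation of regression models. Li et al. (2026) show that individually exact distilled sets need not compose. Buffers that are exact in our sense always compose, because profiles add, and small ones exist for polynomial losses. What fails is their continuous dependence on the data.

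**Several tools are borrowed.** Separating ridge functions by directional derivatives is standard (Diaconis and Shahshahani, 1984). Appendix B uses the inequality of Glaeser (1963) and the metric of Thompson (1963). Nets in the related Hilbert geometry appear in convex approximation (Abdelkader and Mount, 2018).

**Scope.** Nonnegative weights are essential. With signed weights, $r_D(d)$ fixed examples whose profiles form a basis give an exact continuous rule for a degree-$D$ loss. The lower bounds are worst-case statements. On bounded histories that lie in the zero set of no nonzero polynomial of degree at most $D$, Appendix B gives exact continuous buffers of bounded size. We do not determine the optimal power of $K$ in Theorem 4, or the full classification of losses for $d\le2$. No claim is made about trained neural models.

**Conclusion.** With at least three features, every polynomial loss can keep its evidence in finitely many continuous coordinates. Only losses of degree at most two can keep it continuously in a shorter dataset.

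## References

- A. Abdelkader and D. Mount (2018). Economical Delone sets for approximating convex bodies. *SWAT*.
- H. Araki and S. Yamagami (1981). An inequality for Hilbert–Schmidt norm. *Commun. Math. Phys.* 81.
- F. Bělík, J. Chan and A. Narayan (2025). Efficient and robust Carathéodory–Steinitz pruning of positive discrete measures. Preprint.
- C. Delzell (1982). Continuous sums of squares of forms. *The L. E. J. Brouwer Centenary Symposium*.
- P. Diaconis and M. Shahshahani (1984). On nonlinear functions of linear combinations. *SIAM J. Sci. Stat. Comput.* 5.
- G. Glaeser (1963). Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* 13.
- Z. Izzo and J. Zou (2023). A theoretical study of dataset distillation. *NeurIPS Workshop on Mathematics of Modern Machine Learning*.
- R. Jenkinson Alvarez (2026). Prediction is not a sufficient memory state. arXiv:2610.13881.
- G. Li, T. Ogawa and M. Haseyama (2026). The composition gap in dataset distillation. arXiv:2609.34343.
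- C. Litterer and T. Lyons (2012). High order recombination and an application to cubature on Wiener space. *Ann. Appl. Probab.* 22.
- A. Maalouf, I. Jubran and D. Feldman (2019). Fast and accurate least-mean-squares solvers. *NeurIPS*.
- S. Papadopoulou (1977). On the geometry of stable compact convex sets. *Math. Ann.* 229.
- V. Tchakaloff (1957). Formules de cubatures mécaniques à coefficients non négatifs. *Bull. Sci. Math.* 81.
- A. C. Thompson (1963). On certain contraction mappings in a partially ordered vector space. *Proc. Amer. Math. Soc.* 14.
- T. Wang, J.-Y. Zhu, A. Torralba and A. Efros (2018). Dataset distillation. arXiv:1811.10959.

## Appendix A: The stability lower bound

Fix an $L$-stable rule of size $K<N$ with error $\varepsilon$. Constants $C$ depend only on $d$ and $\rho$. Profiles lie in a finite-dimensional space, and their leading coefficients are fixed multiples of the degree-$D$ feature moments. By equivalence of norms, each such moment is preserved to within $C\varepsilon$.

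Let $u=\|u\|(\cos\theta,\sin\theta)$ denote the first two feature coordinates and $z$ the third. All other coordinates and all labels of our histories are zero. Buffers are unrestricted within $\Omega$.

### A.1 A rational test separates the history from its buffer

Put $M=K+1$. Let $h$ have $z=0$, $\|u\|=1/2$ and directions $\theta=\pi k/M$ for $0\le k<M$, each repeated $\lfloor N/M\rfloor$ or $\lceil N/M\rceil$ times. Write
$$\lambda=\|u\|^D\mu_h,\qquad\lambda_0=\|u\|^D\nu_h.$$
Each direction has $\lambda$-mass in $[m,2m]$, for some $m\in[2^{-D}/(2M),\,2^{-D}/M]$.

The open arcs of half-width $\pi/(2M)$ about these directions are disjoint modulo $\pi$. One of them contains no direction of $\lambda_0$. Rotate coordinates so that its center is $\theta=0$. With $\eta=1/(4M)$, consider
$$
\psi(\theta)=\cot(\theta+\eta)-\cot(\theta-\eta)=\frac{-\sin2\eta}{\sin^2\theta-\sin^2\eta}.
$$
This is negative at every atom of $\lambda_0$, while $\psi(0)=2\cot\eta\ge4M$.

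At the other data directions, $|\sin\theta|\ge2/M$, so $|\psi|\le4\eta/\sin^2\theta$. Since $\sum_{k=1}^{M-1}\sin^{-2}(\pi k/M)=(M^2-1)/3$,
$$
\int\psi\,d\lambda\ge4Mm-\tfrac23Mm\ge2^{-D}.
$$
Hence, for one choice of $\alpha\in\{\eta,-\eta\}$,
$$
\Bigl|\int\cot(\theta-\alpha)\,d(\lambda-\lambda_0)\Bigr|\ge2^{-D-1}. \tag{A.1}
$$

Put $s=\sin(\theta-\alpha)$ and $s'=\cos(\theta-\alpha)$. At all atoms of $\lambda$ and $\lambda_0$, $|s|\ge1/(8M)$. At data directions other than $0$, also $|s|\ge|\sin\theta|/2$. The same trigonometric sum therefore gives
$$\int s^{-2}d\lambda\le CM. \tag{A.2}$$

### A.2 Accuracy and stability force the test to agree

For a constant $\beta\in(0,1/8]$ to be chosen, set
$$\tau=\beta/M,\qquad\delta=\beta^3/(LM^{5/2}),$$
and suppose that $\varepsilon\le\beta^2\delta^2/M$.

Obtain $h_\delta$ by giving each observation the coordinate $z=\delta\|u\|/s$. Then $|z|\le4M\delta\le1/2$, so $h_\delta$ lies in the unit ball. By (A.2), $\|h_\delta-h\|\le C\delta\sqrt M$. Write $\lambda_\delta=\|u\|^D\nu_{h_\delta}$.

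For $u\ne0$, define $\zeta=z/(\delta\|u\|)$ and $e=\zeta s-1$. On $h_\delta$ we have $\zeta=1/s$ and $e=0$. Since $\|u\|s$ and $\|u\|s'$ are linear in $u$, the functions
$$\delta^2\|u\|^De^2,\qquad\delta^2\|u\|^D\zeta^2,\qquad\delta\|u\|^D\zeta s'$$
are the polynomials of (1), with a component of the vector one. Their coefficients are bounded. Comparing their integrals and using (A.2) gives
$$
\int e^2d\lambda_\delta\le\frac{C\beta^2}{M},\qquad
\int\zeta^2d\lambda_\delta\le CM,\qquad
\Bigl|\int\zeta s'\,d\lambda_\delta-\int\frac{s'}{s}\,d\lambda\Bigr|\le C\beta. \tag{A.3}
$$

Let $g=ss'/\max(s^2,\tau^2)$ and $Q=\tau|\zeta|+|e|$. We claim that $|\zeta s'-g|\le2Q^2/\tau$.

- If $|s|\ge\tau$, then $1/|s|=|\zeta-e/s|\le Q/\tau$. Hence $|\zeta s'-g|\le|e|/|s|\le Q^2/\tau$.
- If $|s|<\tau$, then $1=\zeta s-e\le Q$. Hence $|\zeta s'-g|\le|\zeta|+1/\tau\le2Q^2/\tau$.

Now $2Q^2/\tau\le4\tau\zeta^2+4e^2/\tau$, whose $\lambda_\delta$-integral is at most $C\beta$ by (A.3). Therefore
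$$
\Bigl|\int g\,d\lambda_\delta-\int\frac{s'}s\,d\lambda\Bigr|\le C\beta. \tag{A.4}
$$

As a function of $\theta$, $g$ is bounded by $\tau^{-1}$ and is $\tau^{-2}$-Lipschitz. Thus $\|u\|^Dg$, extended by zero at $u=0$, has supremum and Lipschitz constant at most $C\tau^{-2}$ on $\Omega$. Stability yields
$$
\Bigl|\int g\,d(\lambda_\delta-\lambda_0)\Bigr|\le C\tau^{-2}L\delta\sqrt M=C\beta. \tag{A.5}
$$

At the atoms of $\lambda_0$, $g=s'/s$. For a small enough constant $\beta$, (A.4) and (A.5) contradict (A.1). Consequently
$$\varepsilon>\beta^2\delta^2/M=\beta^8M^{-6}L^{-2},$$
and $M\le2K$ finishes the proof. ∎

## Appendix B: The matching upper bound

Let $\mathcal P$ be the space of polynomials of degree at most $D$ on $\mathbb R^{d+1}$, and let $p=\dim\mathcal P$. Let $\mathcal P_+$ consist of its nonzero elements that are nonnegative on $\Omega$.

The cone generated by evaluations at points of $\Omega$ is closed. By separation and Carathéodory's theorem, every linear functional that is nonnegative on $\mathcal P_+$ is therefore represented by a positive measure on $\Omega$ with at most $p$ atoms.

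Let $\mathcal M$ be the set of functionals $m$ with $m(1)=1$ that are strictly positive on $\mathcal P_+$. Define a metric on $\mathcal M$ and norms on $\mathcal P^*$ by
$$
d_T(m,m')=\sup_{f\in\mathcal P_+}\Bigl|\log\frac{m(f)}{m'(f)}\Bigr|,\qquad
\|v\|_m=\sup_{f\in\mathcal P_+}\frac{|v(f)|}{m(f)}.
$$
If $d_T(m,m')\le t\le1$, then $\|m'-m\|_m\le2t$ and $\|\cdot\|_{m'}\le e^t\|\cdot\|_m$.

### B.1 A sparse selection that is Lipschitz in relative error

**Lemma 6.** *There is a map $\Phi$ from $\mathcal M$ to probability measures on $\Omega$ with at most $K_0=2p^2\,17^p$ atoms such that $\Phi(m)$ represents $m$ and*
$$\|\Phi(m)-\Phi(m')\|_{TV}\le C_p\,d_T(m,m').$$

*Proof.* Put $\tau=1/(4p)$, and take a maximal $\tau$-separated set $\{m_a\}$ in $\mathcal M$.

For each $a$, choose an Auerbach basis $v_1,\dots,v_p$ for $\|\cdot\|_{m_a}$. Its vectors and its coordinate functionals $t_1,\dots,t_p$ all have norm one. Each $m_a\pm v_i$ is nonnegative on $\mathcal P_+$, so it has a representing measure $\nu_i^\pm$ with at most $p$ atoms. The masses of $\nu_i^+$ and $\nu_i^-$ sum to two. Define
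$$
A_a(m)=\sum_{i=1}^p\sum_\pm\frac12\Bigl(\frac1p\pm t_i(m-m_a)\Bigr)\nu_i^\pm .
$$
This measure represents $m$ and has at most $2p^2$ atoms. It is $p$-Lipschitz from $\|\cdot\|_{m_a}$ to total variation. It is positive when $d_T(m,m_a)\le2\tau$, because then $\|m-m_a\|_{m_a}\le1/p$.

Let $\omega_a(m)=(2\tau-d_T(m,m_a))_+$. Maximality gives $\sum_a\omega_a\ge\tau$. Call $m_a$ *active* at $m$ if $\omega_a(m)>0$. The active centers lie within $\|\cdot\|_m$-distance $4\tau$ of $m$. By the mean value theorem for the logarithm, distinct active centers satisfy
$$\|m_a-m_b\|_m\ge e^{-2\tau}d_T(m_a,m_b)\ge\tau/2.$$
A volume comparison bounds their number by $17^p$. Set
$$\Phi(m)=\frac{\sum_a\omega_a(m)A_a(m)}{\sum_a\omega_a(m)}.$$

Suppose $d_T(m,m')\le\tau$. At most $2\cdot17^p$ centers are active at either point, and each is within $3\tau$ of both. For these centers, $A_a$ has bounded total variation at both points. Both $A_a$ and the normalized weights change by at most $C_p\,d_T(m,m')$. This proves the estimate in that case. If $d_T(m,m')>\tau$, it follows from the bound $2$ on the distance between probability measures. ∎

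### B.2 Regularized evidence moves at rate $\varepsilon^{-1/2}$

Let $m_*$ be the uniform probability measure on $\Omega$, and let $f\in\mathcal P_+$. By equivalence of norms, the gradient and Hessian of $f$ are bounded on $\Omega$ by $H=Cm_*(f)$. For $\xi$ in the unit ball, the point $\xi-\nabla f(\xi)/H$ lies in $\Omega$. Taylor's inequality there gives
$$0\le f(\xi)-\|\nabla f(\xi)\|^2/(2H).$$
Thus $\sqrt f$ is $\sqrt H$-Lipschitz on the unit ball. By the triangle inequality in $\ell^2$,
$$
\bigl|\sqrt{\mu_h(f)}-\sqrt{\mu_{h'}(f)}\bigr|\le C\sqrt{m_*(f)}\,\|h-h'\|.
$$

For $0<\varepsilon<1$, let $m_h=(1-\varepsilon)\mu_h+\varepsilon m_*\in\mathcal M$. The same inequality holds for $\sqrt{m_h(f)}$, which is at least $\sqrt{\varepsilon m_*(f)}$. Taking logarithms gives
$$d_T(m_h,m_{h'})\le C\varepsilon^{-1/2}\|h-h'\|.$$

The rule $\nu_h=\Phi(m_h)$ is therefore $C_1\varepsilon^{-1/2}$-stable for a constant $C_1$. Each component of $x\rho'(x^\top w-y)$ belongs to $\mathcal P$, so the profile error is $\varepsilon\|G_{m_*}(w)-G_{\mu_h}(w)\|\le C\varepsilon$ for $\|w\|\le1$.

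For $L>C_1$, take $\varepsilon=C_1^2/L^2$. For $1\le L\le C_1$, the empty buffer has bounded error and suffices. This completes Theorem 4. ∎

If no nonzero element of $\mathcal P$ vanishes on all of $h$, then $\mu_h\in\mathcal M$. On these histories $\Phi(\mu_h)$ is the exact continuous rule mentioned in Section 6.

## Appendix C: Continuous cubature of degree three

Subtract the mean from the $N$ points, and restore it at the end. Let $\Sigma$ be their covariance, $S=\Sigma^{1/2}$, and $T$ their third-moment tensor.

### C.1 A continuous factorization of the third moment

Work in an orthonormal eigenbasis of $S$, with eigenvalues $s_i$. Every data point has $i$th coordinate at most $\sqrt N s_i$ in absolute value. Cauchy–Schwarz then gives $|T_{ijk}|\le\sqrt N s_is_js_k$. Define
$$
B_{ijk}=\frac{3\,s_js_k\,T_{ijk}}{s_i^2s_j^2+s_j^2s_k^2+s_k^2s_i^2}
$$
when $s_is_js_k>0$, and $B_{ijk}=0$ otherwise. The multiplier depends only on eigenvalues, so the tensor $B$ does not depend on the chosen eigenbasis.

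Symmetrizing in $i,j,k$ gives $B(v,Sv,Sv)=T(v,v,v)$. Dropping one term of the denominator at a time gives
$$|B_{ijk}|\le3\sqrt N\min(s_i,s_j,s_k). \tag{C.1}$$

The tensor $B$ is continuous in the data. Indeed, along a convergent sequence of data, every subsequence has a further subsequence with convergent eigenbases. Entries whose three limiting eigenvalues are positive converge by the formula. The others tend to zero by (C.1).

Return to the standard basis $e_1,\dots,e_n$, and let $b_{jk}=B(\cdot,e_j,e_k)\in\mathbb R^n$. By (C.1) and orthogonal invariance of the Frobenius norm,
$$
T(v,v,v)=\sum_{j,k}(v^\top b_{jk})(Sv)_j(Sv)_k,\qquad
\sum_{j,k}b_{jk}b_{jk}^\top\preceq9Nn^3\,\Sigma. \tag{C.2}
$$

### C.2 The rule

Put $\omega=1/(108Nn^5)$ and $A=(24n\omega)^{-1/2}$. Give weight $\omega$ to each of the $4n^2$ points
$$
\epsilon\,n\,b_{jk}+\epsilon' A\,S(e_j+\epsilon e_k),\qquad1\le j,k\le n,\quad\epsilon,\epsilon'\in\{\pm1\}.
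$$
Their first moment is zero. Summing over signs, their third moment in direction $v$ is
$$24n\omega A^2\sum_{j,k}(v^\top b_{jk})(Sv)_j(Sv)_k=T(v,v,v).$$
By (C.2), their second moment is
$$
\Sigma_1=8n\omega A^2\,\Sigma+4n^2\omega\sum_{j,k}b_{jk}b_{jk}^\top\preceq\tfrac23\Sigma .
$$

Let $q=1-4n^2\omega>0$. Add the $2n$ points $\pm\sqrt{n/q}\,(\Sigma-\Sigma_1)^{1/2}e_j$, each with weight $q/(2n)$. They supply the remaining mass and covariance, and their odd moments vanish. All $4n^2+2n$ nodes vary continuously with the data, and their weights are fixed. This completes Theorem 5. ∎
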